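# Near-Optimal Worst-Case Age for Multi-Round Partial Computing with Deterministic Preemptive Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial computing divides the processing of a status update between a device and edge servers. If the task has many components, an update may return to the same processor or channel many times. We study the age of information (AoI) of $n$ such sources sharing an arbitrary set of resources, assuming deterministic stage times, cost-free preemption and a central scheduler. A number $\Lambda$, obtained by linear programming from the latencies and loads of the available computing schemes, determines the best AoI that can be promised to all sources, up to a factor $2^{O(\log^* n)}$. No policy keeps the average AoI of every source below $\Lambda/2$. A periodic policy, computable in randomized polynomial time, keeps every AoI below $2^{O(\log^* n)}\Lambda$ at all times. The main step is a scheduling theorem: every preemptive job shop with $m$ machines, with unrestricted repeated visits, has a schedule within a factor $2^{O(\log^* m)}$ of the trivial lower bound. The best earlier factor known to us is $O(\log m/\log\log m)$. We do not determine whether a constant factor is possible.

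## I. Introduction

Many monitoring applications can use a measurement only after it has been processed. The freshness of the result is measured by AoI, the time since the generation of the newest delivered update [2].

The timing of updates at one server was optimized in [3]. Multi-hop networks were studied in [4], [5], and hard AoI deadlines for sources sharing one channel in [6]. In these works a message is only transmitted.

With mobile edge computing (MEC), one must also decide where a message is processed. Kuang, Gong, Chen and Ma [1] analyzed local, remote and partial computing for one source under the zero-wait policy. They found numerically that a well-chosen split performs best, and left multiple source-destination pairs for future work. Other two-stage systems are treated in [7]–[9]. A task with many components need not have only two stages, however. If light components run on the device and heavy ones at a server, each message visits the channel and the server repeatedly.

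With several sources there are two evident limits on freshness. A message must pass through all its stages, and a resource must perform all the work assigned to it. We ask whether these are essentially the only limits, or whether the order of the visits can force some source to be much staler.

Delivering one message from every source is a job shop problem. Let $B$ be the larger of the longest job and the largest machine load. If no job revisits a machine, Leighton, Maggs and Rao [10] obtained length $O(B)$ for unit operations, and Feige and Scheideler [11] obtained $O(B\log\log B)$ for preemptive operations of integer length. Recent work on flow shops by vector balancing [12] also concerns jobs without revisits. With revisits, the collisions between two jobs can be correlated on many time scales. Random delays then give logarithmic or slightly smaller factors [13], [14]. The best factor known to us is $O(\log m/\log\log m)$ for $m$ machines, due to Bansal, Kimbrel and Sviridenko [15].

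Write $\log^* n$ for the number of times that $\log_2$ must be applied to $n$ to reach a value of at most one. For deterministic stage times, our contributions are as follows.

- With preemption, or with unit stages, every job shop has a schedule of length $2^{O(\log^*\min\{n,m\})}B$, however often its $n$ jobs revisit the machines. The schedule can be found in randomized polynomial time.
- With preemption and a finite list of schemes per source, we minimize the largest AoI among the sources within a factor $2^{O(\log^* n)}$. The guarantee holds at every instant, even though the competing policies are judged only by their average AoI.
- For unit stages with arbitrary pairwise interference, we obtain length $O(B\log\log n)$, where $B$ bounds the job lengths and the number of stages interfering with any one stage.

The proof combines known ideas with a new recursion. Its basic round is a finite, slotted relative of product-form networks with preemptive last-come-first-served service [16], analyzed through heaps of pieces [17]. The unfinished jobs are separated into small clusters, as in Beck's method [18], and counted by tree estimates for polymer models [19]. We schedule each cluster recursively and then treat its entire schedule as a single job. Each such step reduces the failure probability exponentially and lengthens the schedule by a constant factor.

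Section II gives the model. Sections III and IV treat fixed and selectable computing schemes, respectively. Section V discusses the assumptions, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Worst-Case AoI

There are $n$ source-destination pairs and $m$ resources. A resource may be a local processor, a channel or an MEC server.

### A. Local, Remote and Multi-Round Partial Computing

Source $i$ has a finite, nonempty list $\mathcal S_i$ of *schemes*. A scheme is a finite, nonempty sequence of *stages*, each requiring a known positive time on one resource.

*1) Local Computing:* There is one stage, on the processor of the source.

*2) Remote Computing:* A transmission is followed by a stage on a server.

*3) Partial Computing:* In [1], a local stage precedes a transmission and a server stage. We allow any sequence of resources, with any number of repetitions.

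Let $x_{sM}$ be the total time that scheme $s$ requires on resource $M$. Its latency in an empty system is $D_s=\sum_M x_{sM}$. In statements about running time, the schemes are listed explicitly and the times are rational.

### B. Message Generation and Scheduling Policies

A policy chooses when to generate each message, which scheme it follows, and when its stages are served. It may discard messages, and it generates finitely many in any bounded interval. A resource serves one stage at a time, and a stage can start only after its predecessor has finished. Service can be interrupted and resumed at no cost. Buffers are unlimited.

### C. Average AoI and Worst-Case AoI

Let $u_i(t)$ be the generation time of the newest message of source $i$ completed by time $t$, or zero if there is none. Put $\Delta_i(t)=t-u_i(t)$, and define

$$
\bar\Delta=\max_i\ \limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_i(t)\,dt,
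\qquad
\hat\Delta=\max_i\ \sup_{t\ge0}\Delta_i(t).
$$

Clearly $\bar\Delta\le\hat\Delta$.

Suppose that source $i$ always uses scheme $s_i$. We call one message of this source *job* $i$, and set

$$
B=\max\Big\{\max_i D_{s_i},\ \max_M\sum_i x_{s_iM}\Big\}. \tag{1}
$$

If $t>\hat\Delta$, every source generates and completes a message within $[t-\hat\Delta,t]$. Hence $\hat\Delta\ge B$.

Conversely, suppose a schedule of length $L$ completes all $n$ jobs. Generating messages at the multiples of $L$ and repeating this schedule gives

$$
\hat\Delta\le 2L. \tag{2}
$$

## III. Worst-Case AoI with Fixed Computing Schemes

### A. Completing Most Messages

We begin with a more general slotted model. A *chain* is a sequence of unit *steps*. Some pairs of steps from different chains *conflict*. A *partial schedule* selects some chains and assigns increasing slots to the steps of each, so that conflicting steps receive different slots. The other chains are *unfinished*.

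A random set $F$ is *$q$-spread* if $\Pr(J\subseteq F)\le q^{|J|}$ for every fixed set $J$.

**Theorem 1.** *Let $B$ and $k$ be positive integers, and suppose every step conflicts with at most $B$ steps.*

*(a) If every chain has at most $B$ steps, there is a random partial schedule of length $3204B$ whose set of unfinished chains is $1/8$-spread.*

*(b) If every chain has at most $kB$ steps, there is a random partial schedule of length $6408kB$ whose set of unfinished chains is $2^{-k}$-spread.*

*Proof:* See Appendix A.

We call the schedule in (a) a *basic round*. Repetition and a union bound complete all chains in $O(\log n)$ rounds. The failures within a round need not be independent, so Theorem 1 does not by itself imply that one round can complete every chain.

### B. Completing All Messages

Define

$$
\kappa(n)=2^{18+14\log^* n}.
$$

**Theorem 2.** *Consider $n$ jobs with deterministic stage times and arbitrary repeated visits, and let $B$ be as in (1). There is a preemptive schedule of length at most $\kappa(n)B$ that completes all jobs. It can be found in expected polynomial time. If all stages have unit length, no preemption is needed.*

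*Proof:* See Appendix B for existence and Appendix C for the running time.

By (2), the optimal worst-case AoI with fixed schemes lies between $B$ and $2\kappa(n)B$.

The number $n$ in Theorem 2 can be replaced by $\min\{n,2m\}$. To see this, concatenate two jobs whenever their total length is at most $B$. When this is no longer possible, either one job remains or the average job length exceeds $B/2$. The total work is at most $mB$, so at most $2m$ jobs remain. Since $B$ is a lower bound on every schedule, we obtain a $2^{O(\log^* m)}$-approximation for the makespan of preemptive job shops and of unit-time job shops.

### C. Interfering Resources

Transmissions on different wireless links may interfere, and a stage may occupy several resources at once. For unit stages, both effects can be expressed as conflicts.

**Theorem 3.** *Consider $n\ge4$ chains of at most $B$ unit steps, where every step conflicts with at most $B$ steps. There is a schedule of length $O(B\log\log n)$ that completes all chains.*

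*Proof:* See Appendix D.

This is an existence result. For a general conflict relation, $B$ need not be a lower bound on the schedule length.

## IV. Worst-Case AoI with Selectable Computing Schemes

Let $\Lambda$ be the least $A$ for which there are numbers $y_{is}\ge0$, $s\in\mathcal S_i$, satisfying

$$
\sum_s y_{is}=1\ \ \forall i,\qquad
y_{is}=0\ \text{ if } D_s>A,\qquad
\sum_{i,s}y_{is}x_{sM}\le A\ \ \forall M. \tag{3}
$$

It is found by solving one linear program for each distinct value of $D_s$.

### A. Lower Bound

**Theorem 4.** *In the model of Section II, every policy satisfies $\bar\Delta\ge\Lambda/2$.*

*Proof:* See Appendix E.

### B. A Periodic Policy

**Theorem 5.** *In the model of Section II, there is a periodic policy that uses one scheme per source and satisfies*

$$
\Delta_i(t)\le4\kappa(n)\Lambda\qquad\text{for all } i \text{ and } t.
$$

*It can be found in expected polynomial time.*

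*Proof:* See Appendix F.

This policy is within a factor $8\kappa(n)$ of the optimum for both $\bar\Delta$ and $\hat\Delta$. The program (3) uses only the totals $x_{sM}$. Changing the order of the stages, or dividing the same work into more rounds, therefore changes the optimal AoI by at most this factor.

## V. Discussion

The constants in $\kappa$ were chosen to keep the proof short and are much too large for direct use. The results describe how the loss grows with the size of the system.

The upper bounds remain valid if the listed stage times are only upper bounds on the actual times, because an early stage can wait. They do not cover the exponential transmission times of [1], for which no finite bound can hold at all instants.

Preemption matters. Without it, the shortest schedule can exceed $B$ by a factor nearly logarithmic in $B$, even with integer stage times and no revisits [11].

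Finally, our criterion is the largest AoI among the sources. We do not treat widely different deadlines for different sources.

## VI. Conclusions

With deterministic stage times and preemptive central scheduling, latency and load determine the best common AoI guarantee up to a factor $2^{O(\log^* n)}$. This holds for any finite lists of local, remote and multi-round partial computing schemes. Removing this factor, allowing individual deadlines and finding a distributed implementation are left for future work.

## Appendix A: Proof of Theorem 1

**States.** Number the chains $1,\dots,n$ and put $T=1600B$. A chain with $d$ steps moves around its own cycle of positions: the *active* positions $0,1,\dots,d$, followed by $T$ *idle* positions. The move from $x-1$ to $x$ executes step $x$.

Active position $x$ *holds* steps $x$ and $x+1$, where these exist. Join two active positions if they hold conflicting steps, and call the resulting graph $G$. A position holds at most two steps, and a step is held by two positions. Thus $G$ has maximum degree at most $4B$.

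A *state* consists of one position for each chain and an acyclic orientation of the subgraph of $G$ induced by the occupied active positions. A chain is *free* if no edge leaves its position. In particular, idle chains are free.

On the *turn* of chain $j$, nothing happens unless $j$ is free. If it is free, it moves to its next position, and all edges at that position are directed toward it. The orientation remains acyclic. One slot consists of the turns of chains $1,\dots,n$ in this order.

**Feasibility.** Suppose chain $i$ executes a step, and the next step of a later chain $j$ conflicts with it. The new position of $i$ holds the first step, and the position of $j$ holds the second. So there is an edge from $j$ to $i$. This edge remains until the turn of $j$, which therefore does not move. Hence no two steps executed in one slot conflict.

**Invariance.** A state in which $j$ is free is specified by any position of $j$ and any state of the other chains. The turn of $j$ permutes these states and fixes all others. It therefore preserves the uniform distribution on states. We start from this distribution.

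**Pyramids.** A *pyramid* is a nonempty set of active positions of distinct chains, with an acyclic orientation of its induced subgraph, such that every vertex is reachable from the position of its lowest-numbered chain. That position is its *base*.

The active parts of states correspond bijectively to collections of pyramids on disjoint sets of chains. Given a state, remove all vertices reachable from its lowest-numbered active chain, and repeat. Every edge between the removed pyramid and the remaining vertices points into that pyramid. Conversely, given a collection, direct each edge between two pyramids toward the one whose base has the lower number. These operations are inverse to each other.

Each idle chain has $T$ possible positions. The probability of a collection is thus proportional to $\prod_\pi T^{-|\pi|}$. Deleting specified pyramids is an injection on the collections containing them, so for distinct pyramids

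$$
\Pr(\pi_1,\dots,\pi_s\text{ are present})\le\prod_{a=1}^sT^{-|\pi_a|}. \tag{4}
$$

We encode a pyramid by a subtree of $G$. The *height* of a vertex is the length of the longest directed path to it from the base. Join every other vertex to its lowest-numbered in-neighbor of height one less. The resulting tree determines the vertex set, hence the base, and hence the heights. Every edge points toward the greater height, so the encoding is injective.

Put $y=100/T=1/(16B)$. The sum of $y^{\text{number of vertices}}$ over subtrees containing a given vertex is at most $2y$. This follows by induction on the depth from that vertex, because $y(1+2y)^{4B}\le ye^{1/2}\le2y$. A chain has at most $2B$ active positions. Writing $\pi\ni j$ when $\pi$ contains a position of chain $j$, we obtain

$$
\sum_{\pi\ni j}(100/T)^{|\pi|}\le\frac14. \tag{5}
$$

**Part (a).** Fix a set $J$ of chains, and let $N_t$ count those active at the start of slot $t$. Then $N_t$ is at most the total size of the present pyramids that meet $J$. Sum (4) over the possible collections of such pyramids, assigning each pyramid to its lowest-numbered chain in $J$. By (5),

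$$
E\big[100^{N_t}\big]\le\prod_{j\in J}\Big(1+\sum_{\pi\ni j}(100/T)^{|\pi|}\Big)\le(5/4)^{|J|}.
$$

Run $H=2(T+2B)=3204B$ slots. For each chain, keep its first complete passage from position $0$ to position $d$, if there is one. All its other moves are only simulated. This gives a partial schedule.

Any $T+2B$ consecutive moves contain a complete passage, and a chain moves in every slot that it starts idle. An unfinished chain therefore starts more than half of the slots active. If all of $J$ is unfinished, then $H^{-1}\sum_tN_t\ge|J|/2$. By Markov's and Jensen's inequalities, this has probability at most

$$
10^{-|J|}\cdot\frac1H\sum_{t=1}^H E\big[100^{N_t}\big]\le8^{-|J|}.
$$

**Part (b).** Cut each chain into at most $k$ segments of at most $B$ steps. Run $2k$ basic rounds with fresh randomness, each on the first unfinished segment of every unfinished chain.

Let $F_t$ be the set of chains whose segment fails in round $t$. Conditionally on the past,

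$$
E\big[7^{|F_t\cap J|}\big]=\sum_{J'\subseteq J}6^{|J'|}\Pr(J'\subseteq F_t)\le(7/4)^{|J|}.
$$

A chain that is unfinished at the end has failed more than $k$ times. All of $J$ is therefore unfinished with probability at most

$$
7^{-k|J|}(7/4)^{2k|J|}=(7/16)^{k|J|}\le2^{-k|J|}. \qquad\blacksquare
$$

## Appendix B: Proof of Theorem 2, Existence

Let $N$ be the total number of stages. Use slots of length $B/N$ and round each stage up to a whole number of slots. Every job length and resource load is then at most $2N$ slots, so this reduction loses a factor of two. It is unnecessary for unit stages.

From now on, jobs are chains of unit steps, and the integer $B$ bounds all lengths and loads. Steps of different jobs conflict when they use the same resource. Let $x_{jM}$ count the steps of job $j$ on $M$.

### 1) The induction hypothesis

Let $w$ be a nonnegative function on nonempty sets of jobs. A random collection of disjoint nonempty sets, called *blocks*, is *dominated* by $w$ if

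$$
\Pr(P_1,\dots,P_s\text{ are blocks})\le\prod_{a=1}^sw(P_a)
$$

for all distinct $P_1,\dots,P_s$. Define

$$
\|w\|_z=\max_j\sum_{P\ni j}z^{|P|}w(P).
$$

For $z\ge1$, any given job lies in a block with probability at most $\|w\|_z$.

Set $v_0=5$ and $v_{r+1}=2^{v_r}$, and let

$$
k_r=26v_r,\qquad g_r=2^{17+14r}.
$$

Since $26\le2^{v_r}$, we have $k_{r+1}\le4^{v_r}$. Hence

$$
2^{-k_r}\le k_{r+1}^{-13}. \tag{6}
$$

**Lemma.** *For every $r\ge0$ there is a procedure $\mathcal A_r$ with the following property. On any instance with lengths and loads at most $B$, it returns a random partial schedule of length at most $g_rB$ and a partition of the unfinished jobs into blocks. The blocks are dominated by some $w$ with $\|w\|_8\le k_r^{-13}$.*

The lemma implies existence in Theorem 2. For $r=\log^* n$ we have $k_r\ge4n$, so all jobs finish with probability at least $3/4$, and $2g_r=\kappa(n)$.

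For $r=0$, run 32 basic rounds, each on the jobs still unfinished, and take singleton blocks. We may use $w(\{j\})=8^{-32}$ and $w=0$ on larger sets. Then $\|w\|_8=2^{-93}\le130^{-13}$, and $32\cdot3204\le g_0$.

### 2) Construction of $\mathcal A_{r+1}$

Write $k=k_r$, $g=g_r$ and $p=k^{-13}$. The following definitions depend only on the instance.

Job $j$ is *heavy* on $M$ if $x_{jM}>B/k^6$. Its steps on $M$ are then heavy. All other steps are *light*. Two jobs are *neighbors* if both are heavy on a common resource. A job is heavy on at most $k^6$ resources, and each resource has at most $k^6$ heavy jobs. Thus a job has at most $k^{12}$ neighbors.

For $\ell\ge0$, put $h_\ell=2^\ell k^3$. The *group* of level $\ell$ at $M$ is

$$
U_{M,\ell}=\Big\{j:\ \frac{B}{4h_\ell^2}<x_{jM}\le\frac{B}{h_\ell^2}\Big\}.
$$

The groups at $M$ partition the jobs having light steps there. A job belongs to at most $4h_\ell^2$ groups of level $\ell$. Give a group $U$ of level $\ell$ the threshold

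$$
t_U=h_\ell+2p|U|.
$$

The procedure has four phases.

*Phase 1.* Run $\mathcal A_r$. Its blocks are dominated by some $w$ with $\|w\|_8\le p$.

*Phase 2.* Suppose some group $U$ has more than $t_U$ jobs in the remaining blocks. Merge all remaining blocks that meet $U$ into a *bundle*, and set this bundle aside. Repeat until there is no such group. This phase uses no slots.

Since $\sum_\ell|U_{M,\ell}|B/h_\ell^2\le4B$, the number of light steps on $M$ in the remaining blocks is now at most

$$
\sum_{\ell\ge0}t_{U_{M,\ell}}\frac{B}{h_\ell^2}\le\frac{2B}{k^3}+8pB\le\frac{3B}{k^3}. \tag{7}
$$

Join two remaining blocks if they contain neighboring jobs. The union of the blocks in a connected component is a *cluster*. A cluster is *small* if it has at most $k$ jobs, and *large* otherwise.

*Phase 3.* On a small cluster alone, $\mathcal A_r$ completes every job with probability at least $1-kp\ge1/2$. Simulate it repeatedly until it does. This gives a complete schedule of at most $gB$ slots for the cluster. Regard that schedule as one chain, whose steps are its slots. Each such *compound step* contains at most $k$ original steps.

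If $B<k$, there are no light steps. Different clusters then share no resource, and we run their schedules simultaneously.

Otherwise, let two compound steps of different clusters conflict if they contain light steps on the same resource. By (7), a compound step has at most $3B/k^2$ conflicts. This is at most $b=\lceil gB/k\rceil$, and each chain has at most $kb$ compound steps. Apply Theorem 1(b) with $b$ in place of $B$. Conditionally on all earlier choices, the set of unfinished small clusters is $2^{-k}$-spread.

Replace each slot of the resulting schedule by two slots. Execute the heavy original steps in the first and the light ones in the second. This is feasible for three reasons:

- Steps of one cluster follow the schedule of that cluster.
- Heavy steps of different clusters never share a resource, since their jobs would be neighbors.
- Light steps of different clusters on a common resource are separated by the conflicts just defined.

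In either case, Phase 3 uses at most $12816(g+1)B$ slots.

*Phase 4.* Call the bundles, the large clusters and the unfinished small clusters *remainders*. They partition the unfinished jobs. Run one basic round on these jobs, and let $F$ be its unfinished set. The output blocks are the nonempty sets $Q\cap F$, where $Q$ is a remainder.

The phases run one after another. Their total length is at most $(12817g+16020)B\le2^{14}gB=g_{r+1}B$. It remains to dominate the output blocks.

### 3) Counting bundles

For a family $\mathcal P$ of disjoint nonempty sets, write $w(\mathcal P)=\prod_{P\in\mathcal P}w(P)$. Let $w_1(Q)$ be the sum of $w(\mathcal P)$ over the families with union $Q$ for which some group $U$ meets every member and satisfies $|Q\cap U|>t_U$.

Fix a job $j$, the member $P$ containing $j$, and the group $U$, say of level $\ell$. Since $|Q|>t_U$,

$$
2^{|Q|}\le2^{-t_U}\prod_{P'\in\mathcal P}4^{|P'|}.
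$$

Assign each member other than $P$ to its lowest-numbered job in $U$. Summing $\prod_{P'\ne P}4^{|P'|}w(P')$ over the choices of these members gives at most $(1+p)^{|U|}\le2^{2p|U|}$. The pair $(P,U)$ therefore contributes at most $2^{-h_\ell}4^{|P|}w(P)$ to $\sum_{Q\ni j}2^{|Q|}w_1(Q)$.

At most $4h_\ell^2|P|$ groups of level $\ell$ meet $P$, and $|P|4^{|P|}\le8^{|P|}$. As $k\ge130$, we also have $4h_\ell^2\le2^{h_\ell/2}$. Hence

$$
\|w_1\|_2\le p\sum_{\ell\ge0}4h_\ell^2\,2^{-h_\ell}\le p\sum_{\ell\ge0}2^{-h_\ell/2}\le p\,2^{-k}. \tag{8}
$$

### 4) Counting clusters

Let $w_2(Q)$ be the sum of $w(\mathcal P)$ over the families with union $Q$ that are connected through neighboring jobs. Each such family has a spanning tree rooted at the member containing a specified job.

Give every set $P$ the weight $4^{|P|}w(P)$. Let $z_d$ be the maximum over $j$ of the total product weight of these rooted trees, when the root contains $j$ and there are at most $d$ generations. Thus $z_0=0$.

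The jobs of $P$ have at most $k^{12}|P|$ neighbors. Each child of $P$ contains one of these neighbors, and different children are disjoint. If $z_d\le p$, then

$$
z_{d+1}\le\max_j\sum_{P\ni j}4^{|P|}w(P)(1+p)^{k^{12}|P|}\le\|w\|_8\le p,
$$

because $(1+p)^{k^{12}}\le e^{1/k}\le2$. By induction on $d$,

$$
\|w_2\|_4\le p. \tag{9}
$$

### 5) Completing the induction

We claim that the remainders are dominated by

$$
w'(Q)=w_1(Q)+2^{|Q|-k}w_2(Q).
$$

Suppose that disjoint sets $Q_1,\dots,Q_s$ are remainders. For each one, specify whether it is a bundle or a cluster, and specify the family of Phase 1 blocks that forms it. These families are disjoint, so the probability that they all occur is at most the product of their weights.

Phase 3 contributes a further factor $2^{-k}\le2^{|Q|-k}$ for each specified small cluster $Q$. For a large cluster, $2^{|Q|-k}\ge1$. Summing over the specifications proves the claim. By (8) and (9),

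$$
\|w'\|_2\le\|w_1\|_2+2^{-k}\|w_2\|_4\le2^{-k}.
$$

Conditionally on the remainders, the set $F$ in Phase 4 is $1/8$-spread. Different output blocks come from different remainders. The output blocks are therefore dominated by

$$
w''(R)=8^{-|R|}\sum_{Q\supseteq R}w'(Q).
$$

For every job $j$, (6) gives

$$
\sum_{R\ni j}8^{|R|}w''(R)=\sum_{Q\ni j}2^{|Q|-1}w'(Q)\le2^{-k}\le k_{r+1}^{-13}.
$$

This proves the lemma. $\blacksquare$

## Appendix C: Proof of Theorem 2, Running Time

After the reduction in Appendix B, $B$ is polynomial in the input size. The procedures keep track of blocks but never compute their weights. The only nontrivial operation is sampling the initial state of a basic round. For this we adapt the polymer dynamics of [20], using the notation of Appendix A.

**Proposing a pyramid.** Given a chain $j$, we output each pyramid $\pi\ni j$ with probability exactly $T^{-|\pi|}$, and otherwise output nothing.

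Choose at most one root, taking each active position of $j$ with probability $2/T$. Grow a tree by giving every vertex each of its neighbors in $G$ as a child, independently with probability $2/T$. Abort if a chain is repeated. A given tree on $v$ distinct chains, including $j$, appears with a computable probability of at least

$$
(2/T)^v(1-2/T)^{4Bv}\ge T^{-v}.
$$

Check whether the tree encodes a pyramid. If it does, accept it with probability $T^{-v}$ divided by its probability of appearing.

**Sampling a state.** Start with the empty collection of pyramids. Repeatedly choose a uniform chain $j$ and toss a fair coin. On heads, delete the pyramid containing $j$, if any. On tails, propose a pyramid containing $j$, and insert it if it shares no chain with the present pyramids.

An allowed insertion of $\pi$ has probability $|\pi|T^{-|\pi|}/(2n)$, and its deletion has probability $|\pi|/(2n)$. The desired distribution therefore satisfies detailed balance.

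Use the same random choices in two collections that differ by one pyramid $\pi$. They become equal with probability at least $|\pi|/(2n)$. Their symmetric difference grows, by one, only if the proposed pyramid shares a chain with $\pi$. By (5), this has probability at most

$$
\frac1{2n}\sum_{j\in\pi}\sum_{\pi'\ni j}|\pi'|T^{-|\pi'|}\le\frac{|\pi|}{8n}.
$$

By path coupling [21], the expected size of the symmetric difference contracts by a factor $1-3/(8n)$ per update. This size is at most $2n$, so $O(n\log(n/\varepsilon))$ updates give total variation error at most $\varepsilon$. Finally, choose the idle positions uniformly.

**Total cost.** Use the least $r$ with $k_r^{13}\ge4n$. Then $r\le\log^* n$, and $k_s<4n$ for $s<r$.

With exact samples, $\mathcal A_s$ runs at most $c_sn'$ basic rounds in expectation on $n'$ jobs, simulations included, where

$$
c_0=32,\qquad c_{s+1}=3c_s+2k_s+1.
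$$

Here we use that the clusters are disjoint and that each small cluster needs at most two attempts in expectation. Thus $W=c_rn$ is polynomial, and every round has polynomial size.

Abort after $4W$ rounds, and sample with error $\varepsilon=1/(16W)$. Unfinished jobs, aborting and sampling error each account for failure probability at most $1/4$. A complete schedule is therefore obtained with probability at least $1/4$. Repeat until one is found. $\blacksquare$

## Appendix D: Proof of Theorem 3

We use the following theorem of Frankston, Kahn, Narayanan and Park [22], which builds on [23]. There is an absolute constant $K$ with this property. Suppose an increasing family $\mathcal F$ of subsets of $\{1,\dots,n\}$ supports a $q$-spread distribution, and $Kq\log n\le1$. Then a set containing each element independently with probability $Kq\log n$ belongs to $\mathcal F$ with probability at least $1/2$.

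Choose $r=O(\log\log n)$ such that $K8^{-r}\log n<1/2$. After $r$ basic rounds, the unfinished set is $8^{-r}$-spread. Let $\mathcal F$ consist of all sets containing one of its possible values. If the empty set belongs to $\mathcal F$, we are done.

Otherwise the probability of $\mathcal F$ is strictly increasing in the inclusion probability. So $\mathcal F$ contains more than half of all subsets, and hence contains some set together with its complement. Two possible outcomes therefore have disjoint unfinished sets. Running them in succession completes every chain within $6408rB$ slots. $\blacksquare$

## Appendix E: Proof of Theorem 4

Assume $\bar\Delta<\infty$ and put $A=2\bar\Delta$, which is positive. Call a completed message *timely* if at most $A$ time passes between its generation and its completion. Its scheme satisfies $D_s\le A$.

Let $t_0$ be the last timely completion of source $i$ by time $t$, or zero if there is none. A timely message completed by time $t$ was generated by time $t_0$, and any other completed message is older than $A$. Hence

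$$
\Delta_i(t)\ge\min\{A,\ t-t_0\}.
$$

For every $l\ge0$ we have $\int_0^l\min\{A,u\}\,du\ge Al-A^2/2$. If $N_i(\tau)$ counts the timely completions by time $\tau$, it follows that

$$
\int_0^\tau\Delta_i(t)\,dt\ge A\tau-\big(N_i(\tau)+1\big)\frac{A^2}{2}.
$$

Since $\bar\Delta=A/2$, this gives $\liminf_{\tau\to\infty}N_i(\tau)/\tau\ge1/A$.

Let $y_{is}(\tau)$ be the fraction of these messages that use scheme $s$. The capacity of resource $M$ gives

$$
\sum_i\frac{N_i(\tau)}{\tau}\sum_sy_{is}(\tau)x_{sM}\le1.
$$

Any limit point of $y(\tau)$ therefore satisfies (3). Thus $\Lambda\le2\bar\Delta$. $\blacksquare$

## Appendix F: Proof of Theorem 5

We round a solution of (3) at $A=\Lambda$ by the method of [24]. Take a vertex of the feasible polytope and permanently fix all variables equal to zero or one.

Suppose $f>0$ fractional variables remain, belonging to $a$ sources. They sum to $a$, and $f\ge2a$. For each resource, put

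$$
e_M=\sum_{(i,s)\text{ fractional}}x_{sM}(1-y_{is}).
$$

Since $D_s\le\Lambda$ for these variables, $\sum_Me_M\le\Lambda(f-a)$. At a vertex, at least $f-a$ resource constraints must still be present. One of them therefore has $e_M\le\Lambda$. Delete that constraint. Whatever values the fractional variables take later, the load of this resource is at most $\Lambda+e_M\le2\Lambda$.

Repeat with a vertex of the remaining program until all variables are integral. This selects one scheme per source, with $B\le2\Lambda$. Theorem 2 gives a schedule of length at most $2\kappa(n)\Lambda$, and (2) completes the proof. $\blacksquare$
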